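\documentclass[twocolumn,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Average Age of Changed Information for an Equiprobable Source: A Counting Proof of the Optimal Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Age of Changed Information (AoCI) measures how long a receiver has gone without new content. Lin, Wang, Xu, Sun and Chen studied the weighted sum of the AoCI and the update cost over a memoryless erasure channel. For a two-state source with equal transition probabilities, they showed that a threshold policy minimizes its long-run average, and they gave the threshold in closed form. In this paper, we give a short and self-contained proof of that result. A conservation law shows that the AoCI accumulated in transmitting slots has the same average under every policy of finite cost. Hence only the idle slots have to be examined, and between two resets each AoCI value occurs at most once. The proof uses no Bellman equation, value function, stationary distribution or renewal theorem, and it gives optimality among all causal policies. When the closed form is not an integer, it must be rounded to the better neighbor. An example shows that the randomized rounding originally proposed can be suboptimal.
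\end{abstract}

\section{Introduction}

A sensor in the Internet of Things pays for every update that it sends, while its receiver suffers from every slot without news. The age of information (AoI) \cite{kaul} expresses the second effect through elapsed time alone. Lin \emph{et al.} \cite{lin} introduced the age of changed information (AoCI), which is reset only when a delivered update differs from the previous one. Their main result concerns a two-state source with equal transition probabilities and a memoryless channel. It states that the optimal updating policy is of threshold type, and it gives the threshold explicitly \cite[Theorems 2 and 3]{lin}.

It is natural to ask how much machinery this result needs. The same control problem arises for the ordinary AoI, and it has been treated in several ways. In \cite{lin}, value iteration is used to show that the value function is monotone, submodularity gives the switching structure, and the cost of a threshold is computed from a stationary distribution. The journal version \cite{wang} caps the age, so that finite-state theory applies, and then lets the cap grow. Earlier, Ceran \emph{et al.} \cite{ceran} had obtained the threshold structure from the Bellman equation, together with a closed-form threshold, for the AoI under classical ARQ. For random arrivals, Hsu \cite{hsu} passed to the limit in discounted problems. The most direct route we know is that of Kadota \emph{et al.} \cite{kadota} and Tripathi and Modiano \cite{tripathi}, who solve the Bellman equation of the single-source problem. On that route one has to find the value function, check the equation on both sides of the threshold, and justify the passage from an unbounded solution to average optimality. Ni\~no-Mora \cite{nino} instead evaluates marginal work and cost metrics and applies a general indexability theorem. The last two works also cover nonlinear age costs, which we do not consider.

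In this paper, we prove the result of \cite{lin} by one telescoping sum and one count. The telescoping sum is the age conservation law of Talak \emph{et al.} \cite[Lemma 1]{talak}, who applied it to peak age minimization. Our observation is that it removes the AoCI of all transmitting slots from the objective, and with it the geometric tail caused by unsuccessful updates. In the problem that remains, an update has a fixed price and idling at AoCI $j$ costs $j$. Since each $j$ is available at most once per reset, it is best to idle at the smallest values. The same count yields the lower bound for all policies and the cost of every threshold. To carry it out we subtract a trial average from the cost, as in Dinkelbach's method \cite{dinkelbach}, a device already used for age problems in, e.g., \cite{arafa}. The threshold and its cost are known, and our contribution is the proof, which invokes none of the cited results.

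Section II recalls the model. Section III states the results, whose proofs are in the Appendix. Section IV discusses the rounding of the threshold through an example, and Section V concludes.

\section{System Overview}

\subsection{System Model}

We use the model of \cite{lin} in the case covered by its theorems. Time is slotted, and the source $X_t\in\{0,1\}$ changes its state with probability $p_c=1/2$ in each slot. Thus $X_t$ is a fair bit independent of the past. In slot $t$ the sensor either idles ($a_t=0$), or pays $C_u\ge0$ to sample and transmit $X_t$ ($a_t=1$). A transmission is delivered by the end of the slot with probability $p_s\in(0,1]$, independently of everything else, and is lost with probability $p_f=1-p_s$. The sensor learns the outcome at once.

\subsection{Freshness Metric}

We say that a \emph{reset} occurs in slot $t$, and write $r_t=1$, if an update is delivered in that slot and its content differs from that of the previously delivered update. Otherwise $r_t=0$. The AoCI starts from an arbitrary positive integer $\Delta_0=s_0$. It returns to one after a reset and grows by one otherwise, that is,
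\begin{equation}
\Delta_{t+1}=\Delta_t+1-r_t\Delta_t.\label{eq:dyn}
\end{equation}

\subsection{Problem Formulation}

A \emph{causal} policy chooses $a_t$, possibly at random, from the history before slot $t$. For a weight $\omega\ge0$, put $c=\omega C_u$. The goal is to minimize the total average cost
\begin{equation}
J(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\E[\Delta_t+ca_t]\label{eq:cost}
\end{equation}
over all causal policies $\pi$. This class contains the policies considered in \cite{lin}. We call a policy \emph{stationary} if it transmits with a probability that depends only on $\Delta_t$. For a positive integer $\Omega$, the \emph{threshold policy} $\pi_\Omega$ transmits exactly when $\Delta_t\ge\Omega$.

\section{Updating Policy Design}

\subsection{Cost Characterization}

A delivered update repeats the previous content with probability $p_r=1/2$, whatever the past. A transmission therefore fails to cause a reset with probability $p_z=p_f+p_sp_r$. Writing $q=1-p_z$, we have
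\begin{equation}
\Pr(r_t=1\mid\text{history before slot }t,\ a_t)=qa_t.\label{eq:reset}
\end{equation}
The proofs use only (\ref{eq:dyn}), (\ref{eq:reset}), $0<q<1$ and $c\ge0$.

Let $R_T=\sum_{t<T}r_t$ be the number of resets in the first $T$ slots. For a real number $x$, define
\begin{equation}
G_T(x)=\frac{c-x}{q}R_T+\sum_{t<T}(1-a_t)(\Delta_t-x).\label{eq:G}
\end{equation}
This quantity involves the AoCI of idle slots only. The following lemma shows that it determines the cost.

\begin{lem}\label{lem:cons}
For every causal policy $\pi$ and every real $x$,
\begin{equation}
J(\pi)=\frac1q+x+\limsup_{T\to\infty}\frac{\E[G_T(x)]}{T},\label{eq:cons}
\end{equation}
where both sides may be $+\infty$.
\end{lem}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

\subsection{Structural Analysis and Optimal Policy}

Write $y^+=\max\{y,0\}$. Between two resets, idling can lower (\ref{eq:G}) by at most $\sum_{j\ge1}(x-j)^+$, while each reset adds $(c-x)/q$. We choose $x$ so that these amounts balance. That is, let $\tau\ge0$ solve
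\begin{equation}
\tau+q\sum_{j\ge1}(\tau-j)^+=c.\label{eq:tau}
\end{equation}
The left side is continuous and increases strictly from $0$ to $\infty$, so $\tau$ exists and is unique.

\begin{thm}\label{thm:structure}
In the model of Section II, let $n=\max\{1,\lceil\tau\rceil\}$.

(a) The threshold policy $\pi_n$ is optimal among all causal policies, and its cost is $1/q+\tau$.

(b) Every optimal stationary policy idles at each AoCI $s<\tau$ and transmits at each $s>\tau$. In particular, it has a switching structure: if it transmits at $s_1$, then it transmits at every $s_2>s_1$.
\end{thm}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

A similar link between the optimal threshold and the optimal cost appears in \cite{bacinoglu} for an energy harvesting source. We next give the closed form.

\begin{thm}\label{thm:closed}
In the model of Section II, the cost of $\pi_\Omega$ is
\begin{equation}
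J_\Omega=\frac1q+\frac{c+q\Omega(\Omega-1)/2}{q\Omega+p_z}.\label{eq:J}
\end{equation}
Over real $\Omega>0$, this expression has the unique minimizer
\begin{equation}
\Omega^*=\frac{\sqrt{p_z+2\omega C_u(1-p_z)}-p_z}{1-p_z}.\label{eq:star}
\end{equation}
The optimal threshold $n$ equals $\Omega^*$ if $\Omega^*$ is an integer, and is one of $\lfloor\Omega^*\rfloor$ and $\lceil\Omega^*\rceil$ otherwise. Specifically, $n$ is the least positive integer with $n+qn(n-1)/2\ge c$.
\end{thm}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

The quantity $n+qn(n-1)/2$ is the known Whittle index for a linear age cost \cite{kadota,tripathi}.

\section{Numerical Example}

For nonintegral $\Omega^*$, the text following Theorem 3 of \cite{lin} proposes to transmit at AoCI $\lfloor\Omega^*\rfloor$ with probability $\lceil\Omega^*\rceil-\Omega^*$. This rule is not optimal in general. Take $p_s=1$, $\omega=1$ and $C_u=12$, so that $q=p_z=1/2$. Then
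\[
\Omega^*=5\sqrt2-1\approx6.07,\qquad\tau=39/7\approx5.57.
\]
The optimal threshold is $n=6$, with $J_6=53/7\approx7.571$, whereas $J_7=61/8=7.625$. The randomized rule idles with positive probability at AoCI $6>\tau$, so it is strictly suboptimal by Theorem \ref{thm:structure}(b). The journal version \cite[Theorem 3]{wang} already selects the better of the two neighbors, in agreement with Theorem \ref{thm:closed}.

\section{Conclusion}

We have given an elementary proof of the threshold structure and the closed-form threshold of \cite{lin}, for an equiprobable two-state source and a memoryless channel. Once the conservation law has accounted for the transmitting slots, it is enough to count the idle ones. The argument applies unchanged to an equiprobable source with $M\ge2$ states, where $q=p_s(1-1/M)$. It relies on a linear age cost and a constant reset probability, so it does not cover general Markov sources or correlated channels.

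\appendix

\subsection{Proof of Lemma \ref{lem:cons}}

By (\ref{eq:reset}), $\E[r_t]=q\E[a_t]$ and $\E[r_t\Delta_t]=q\E[a_t\Delta_t]$. Summing over $t<T$ and telescoping (\ref{eq:dyn}), we get
\[
\sum_{t<T}\E[a_t]=\frac{\E[R_T]}q,\quad
\sum_{t<T}\E[a_t\Delta_t]=\frac{T+s_0-\E[\Delta_T]}q.
\]
Since
\[
\Delta_t+ca_t=a_t\Delta_t+x+(c-x)a_t+(1-a_t)(\Delta_t-x),
\]
it follows that
\[
\sum_{t<T}\E[\Delta_t+ca_t]=\frac{T+s_0-\E[\Delta_T]}q+xT+\E[G_T(x)].
\]
If $J(\pi)=\infty$, this gives (\ref{eq:cons}) because $\Delta_T\ge0$. If $J(\pi)<\infty$, it remains to see that $\E[\Delta_T]/T\to0$. Let $k=\lceil\sqrt T\rceil$. We have $\Delta_T\le k+\Delta_t$ for each of the $k$ slots $t$ just before $T$, and hence
\[
\E[\Delta_T]\le k+\frac1k\sum_{t<T}\E[\Delta_t]=O(\sqrt T).
\]

\subsection{Proof of Theorem \ref{thm:structure}}

Cut the slots $0,\dots,T-1$ after each reset. This produces $R_T+1$ \emph{cycles}, the last of which may be empty. Within a cycle, the AoCI takes each value at most once.

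\emph{(a)} Put $S=\sum_{j\ge1}(\tau-j)^+$, which equals $(c-\tau)/q$ by (\ref{eq:tau}). In every slot,
\begin{equation}
(1-a_t)(\Delta_t-\tau)\ge-(\tau-\Delta_t)^+,\label{eq:slot}
\end{equation}
and over a cycle the right side sums to at least $-S$. Therefore, under any policy,
\begin{equation}
G_T(\tau)\ge SR_T-S(R_T+1)=-S,\label{eq:lower}
\end{equation}
and Lemma \ref{lem:cons} gives $J(\pi)\ge1/q+\tau$.

Now consider a threshold policy $\pi_\Omega$, and let $x_\Omega$ be the solution of the linear equation
\begin{equation}
\frac{c-x}{q}=\sum_{j=1}^{\Omega-1}(x-j).\label{eq:x}
\end{equation}
In each cycle other than the first and the last, the sensor idles exactly at the AoCI values $1,\dots,\Omega-1$. By (\ref{eq:x}), these idle slots cancel the cycle's reset in $G_T(x_\Omega)$. The first and last cycles have at most one reset each, and they idle at a subset of the same values. Thus $|G_T(x_\Omega)|$ is bounded by a constant, and Lemma \ref{lem:cons} gives
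\begin{equation}
J(\pi_\Omega)=1/q+x_\Omega.\label{eq:value}
\end{equation}
The positive integers below $n$ are exactly those below $\tau$, so (\ref{eq:tau}) says that $x_n=\tau$. Hence $\pi_n$ attains the lower bound.

\emph{(b)} Let $\pi$ be an optimal stationary policy. We first check that it visits each AoCI value $s$ with positive frequency. As $J(\pi)<\infty$, there is an integer $B$ with $\sum_{t<T}\E[\Delta_t]\le BT/2$ for all $T$. By Markov's inequality, the expected number of slots $t<T$ with $\Delta_t\le B$ is at least $T/2$. A cycle has at most $B$ such slots, so $\E[R_T]\ge T/(2B)-1$. After a reset, the AoCI climbs to $s$ with probability at least $p_z^{s-1}$. For $T>s$, the expected number of visits to $s$ before slot $T$ is therefore at least $p_z^{s-1}\E[R_{T-s}]$, which grows linearly in $T$.

Suppose that, with positive probability, $\pi$ transmits at some $s<\tau$ or idles at some $s>\tau$. Each time it does so, (\ref{eq:slot}) has slack $|s-\tau|>0$, which is added to the bound (\ref{eq:lower}). Then $\E[G_T(\tau)]$ grows at least linearly, and Lemma \ref{lem:cons} gives $J(\pi)>1/q+\tau$, a contradiction. Finally, if $\pi$ transmits at $s_1$, then $s_1\ge\tau$, so every $s_2>s_1$ exceeds $\tau$.

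\subsection{Proof of Theorem \ref{thm:closed}}

Solving (\ref{eq:x}) and substituting in (\ref{eq:value}) gives (\ref{eq:J}). Put $u=q\Omega+p_z$. Since $q^2\Omega(\Omega-1)=(u-p_z)(u-1)$, we obtain
\[
J_\Omega=\frac12+\frac1{2q}\left(u+\frac{p_z+2qc}{u}\right).
\]
For $u>0$, this decreases strictly up to $u=\sqrt{p_z+2qc}$ and increases strictly afterwards. That point corresponds to $\Omega=\Omega^*$, which is positive because $\sqrt{p_z}>p_z$. By Theorem \ref{thm:structure}(a), $n$ minimizes $J_\Omega$ over the positive integers, so $n\in\{\lfloor\Omega^*\rfloor,\lceil\Omega^*\rceil\}$. Lastly, the left side of (\ref{eq:tau}), evaluated at a positive integer $k$, equals $k+qk(k-1)/2$. Hence $k\ge\tau$ if and only if $k+qk(k-1)/2\ge c$, which identifies $n$.

\end{document}
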